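\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\cfl}{\mathrm{cfl}}

\begin{document}

\title{Representing Piecewise-Linear Functions with\\ Minimal Arity by Integrating One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous piecewise-linear function $F\colon\R^n\to\R$ is a linear combination of maxima of $k+1$ affine-linear functions exactly when its gradient has no critical flag of length $k+1$. This theorem is due to Koutschan, Ponomarchuk, and Schicho. We give a short, self-contained proof: one directional derivative of $F$ is expanded into indicator functions of intersections of at most $k$ half-spaces, and the expansion is integrated term by term. The Wang--Sun theorem, on which the original proof relies, is not used and follows as a special case.
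\end{abstract}

\begin{IEEEkeywords}
Continuous piecewise-linear function, critical flag, hyperplane arrangement, Heaviside function.
\end{IEEEkeywords}

\section{Introduction}

The continuous piecewise-linear (CPWL) functions on $\R^n$ are those that can be built from affine-linear maps and $\max$ by composition. Wang and Sun~\cite{WS} proved that each of them is a linear combination of maxima of $n+1$ affine-linear functions; geometric proofs are given in~\cite{HBDS,BBHSY}. Their theorem reduces questions about the depth of ReLU neural networks to questions about the $\max$ function~\cite{ABMM,BBHSY}. The number $n+1$ cannot be lowered in general~\cite{HBDS,KMPS}.

An individual function~$F$ may need fewer arguments. Koutschan, Ponomarchuk, and Schicho~\cite[Theorem~III.5]{KPS} showed that the least possible number is $\cfl(\nabla F)+1$. The critical flag length $\cfl$ counts how often one can pass from a piecewise-constant function to its jump across a hyperplane without getting zero. Their proof, the only one of the full statement that we know, is an induction on the number of critical flags. Each step localizes $F$ along a longest critical flag, extends the germ homogeneously, compares the critical flags of the extension with those of~$F$, splits off a linear function in order to drop variables, and applies the Wang--Sun theorem to what remains.

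The proof below needs none of these operations. It works with a single directional derivative of~$F$, so that there is no continuity to maintain, and it removes the hyperplanes of discontinuity one at a time. The maxima appear only at the end, through the identity
\begin{equation}\label{eq:integral}
  \int_0^\infty \mathbf 1[t<a_1]\cdots\mathbf 1[t<a_j]\,dt
  =\max(0,-a_1,\dots,-a_j)-\max(-a_1,\dots,-a_j).
\end{equation}
It holds for all real $a_1,\dots,a_j$ with $j\ge1$, since both sides equal $\max(0,\min(a_1,\dots,a_j))$. Thus a product of $j$ step functions integrates to maxima with at most $j+1$ arguments.

The two lemmas that we use have known sources, although both are proved here in full. Lemma~\ref{lem:invariant} is a condensed form of the lineality argument of~\cite{KPS}, which builds on~\cite{HBDS}. Lemma~\ref{lem:expansion} is essentially the description by flags of the degree of a polynomial in Heaviside functions, due to Varchenko and Gelfand~\cite{VG}; see also~\cite[Section~3.1]{SY}. We prove it by the standard method of deletion and restriction~\cite{OT}. Our contribution is the observation that this lemma, combined with~\eqref{eq:integral}, gives the decomposition of minimal arity.

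Related representations have been studied in circuit theory. The case of two arguments corresponds to the consistent variation property of Chua and Deng~\cite{CD}, and terms of the form $\max(0,\min(\cdots))$ are used for simplicial partitions in~\cite{JDA}. For polytopes, Brunck et al.~\cite[Lemma~4]{BHRSY} derive a criterion close to the case $k=n-1$ of the theorem from the scissors congruence results of Jessen and Thorup.

Section~\ref{sec:pc} contains the definitions and the two lemmas. Section~\ref{sec:main} contains the proof of the theorem, followed by the resulting algorithm and a corollary. The following function, taken from~\cite{KPS}, illustrates the method.

\begin{Example}\label{ex:hexagon}
Let $F(x,y)\coloneqq\max(0,x,y)+\max(0,-x,-y)$. The lines $x=0$, $y=0$, and $x=y$ cut the plane into six sectors on which $F$ is linear. On the sector $x<0<y$ it equals $\ell\coloneqq y-x$. Going clockwise from there, the derivative of $F-\ell$ in the direction $u\coloneqq(1,-1)$ takes the values $0,1,3,4,3,1$. Hence
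\[
  \partial_u(F-\ell)=\mathbf 1[x>0]+\mathbf 1[y<0]+2\cdot\mathbf 1[x>y].
\]
Every line with direction $u$ comes out of the sector where $F=\ell$. Integration along these lines gives
\[
  F(x,y)=y-x+\max(0,x)+\max(0,-y)+\max(0,x-y).
\]
\end{Example}

\section{Piecewise-constant functions}
\label{sec:pc}

We use the terminology of~\cite{KPS}. Let $\Gamma$ be a real affine space and $G$ a real vector space, both of finite dimension. \emph{Almost everywhere} means outside a finite union of hyperplanes. A hyperplane $H\subset\Gamma$ is \emph{oriented} if its two open sides are labelled $H^+$ and~$H^-$.

\begin{Definition}
A \emph{piecewise-constant} (PC) function $f\colon\Gamma\dashrightarrow G$ is a locally constant function that is defined almost everywhere. Two PC functions are regarded as equal if they agree almost everywhere.
\end{Definition}

\begin{Definition}
Let $f$ be a PC function on $\Gamma$ and $H$ an oriented hyperplane. Suppose that $x\in H$ is the center of an open ball $B$ such that $f$ has a constant value $c^+$ on $B\cap H^+$ and a constant value $c^-$ on $B\cap H^-$. Then we set $\Delta_f(H)(x)\coloneqq c^+-c^-$. This applies to almost every $x\in H$ and defines a PC function $\Delta_f(H)$ on~$H$, the \emph{jump} of $f$ across~$H$.
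\end{Definition}

\begin{Definition}\label{def:flag}
An \emph{oriented flag} of length $d\ge0$ is a sequence $\Hs=(H_1,\dots,H_d)$ in which each $H_i$ is an oriented hyperplane of $H_{i-1}$, where $H_0\coloneqq\Gamma$. Given a PC function~$f$, put $f_0\coloneqq f$ and $f_i\coloneqq\Delta_{f_{i-1}}(H_i)$. The flag is \emph{critical} for $f$ if $\Delta_f(\Hs)\coloneqq f_d$ is not the zero function.
\end{Definition}

The map $f\mapsto\Delta_f(\Hs)$ is linear and commutes with linear maps applied to the values of~$f$. In particular, the functions without a critical flag of a given length form a vector space.

\begin{Lemma}\label{lem:invariant}
Let $V$ be a linear space of translations of $\Gamma$, of codimension less than~$d$. If a PC function $f$ and its domain are invariant under~$V$, then $f$ has no critical flag of length~$d$.
\end{Lemma}
\begin{proof}
Take an oriented flag $(H_1,\dots,H_d)$, with $f_0,\dots,f_d$ as in Definition~\ref{def:flag}. Since $H_d$ has codimension~$d$, some $v\in V$ is not parallel to~$H_d$. Let $j$ be the first index such that $v$ is not parallel to~$H_j$. For $1\le i<j$, the translations in $\R v$ preserve $H_i$ and its two sides, so invariance under $\R v$ passes from $f_{i-1}$ to~$f_i$. For $x$ in the domain of $f_j$ and small $\varepsilon>0$, the function $f_{j-1}$ therefore has the same value at the points $x\pm\varepsilon v$, which lie on opposite sides of~$H_j$. Thus $f_j=0$, and so $f_d=0$.
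\end{proof}

An \emph{arrangement} is a finite set $\Ns$ of hyperplanes, each with one chosen orientation. Its \emph{cells} are the non-empty sets obtained by picking an open side of every hyperplane and intersecting these sides. For $S\subseteq\Ns$, let $\chi_S$ be the indicator function of $\bigcap_{H\in S}H^+$, regarded as a PC function defined off the hyperplanes in~$S$. In particular, $\chi_\emptyset=1$.

\begin{Lemma}\label{lem:expansion}
Let $f\colon\Gamma\dashrightarrow\R$ be a PC function that is constant on each cell of an arrangement~$\Ns$ and has no critical flag of length~$d$. Then there are real numbers $c_S$ such that, on every cell,
\[
  f=\sum_{S\subseteq\Ns,\ |S|<d}c_S\,\chi_S.
\]
\end{Lemma}
\begin{proof}
We use induction on $|\Ns|$, for all $\Gamma$ and $d$ at once. If $d=0$, then $f=0$. If $d\ge1$ and $f$ is constant, then $f$ is a multiple of~$\chi_\emptyset$. In the remaining case we can pick $H\in\Ns$. Put $\Ns'\coloneqq\Ns\setminus\{H\}$.

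The hyperplanes $K\in\Ns'$ that meet $H$ cut out an arrangement $\Ns''$ in~$H$, with positive sides $K^+\cap H$; if several $K$ have the same intersection with~$H$, we use only one of them. The cells of $\Ns''$ are the sets $C\cap H$, where $C$ is a cell of $\Ns'$ that meets~$H$. Such a $C$ splits into two cells $C\cap H^\pm$ of~$\Ns$, and the jump of $f$ on $C\cap H$ is the difference of the values of $f$ on these two halves.

So $\Delta_f(H)$ is constant on each cell of~$\Ns''$. It has no critical flag of length $d-1$, because putting $H$ in front would give one of length $d$ for~$f$. By induction, it has an expansion
\[
  \Delta_f(H)=\sum_{T\subseteq\Ns',\ |T|<d-1}b_T\,\chi_T|_H,
  \qquad\text{and we set}\qquad
  g\coloneqq\sum_{T\subseteq\Ns',\ |T|<d-1}b_T\,\chi_{T\cup\{H\}}.
\]
The function $g$ equals $\sum_T b_T\chi_T$ on $H^+$ and $0$ on~$H^-$, so it has the same jump across $H$ as~$f$. Consequently $f-g$ has equal values on the two halves of each~$C$, and it extends to a function that is constant on each cell of~$\Ns'$.

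Each $\chi_{T\cup\{H\}}$ is invariant under the translations parallel to all hyperplanes in $T\cup\{H\}$, which form a space of codimension at most $|T|+1<d$. By Lemma~\ref{lem:invariant} and linearity, $f-g$ has no critical flag of length~$d$. The induction hypothesis for $\Ns'$ gives an expansion of $f-g$, and adding $g$ gives one of~$f$.
\end{proof}

\section{Minimal decomposition}
\label{sec:main}

A CPWL function $F\colon\R^n\to\R$ is continuous, and it is affine-linear on each cell of some arrangement. To obtain one, follow the construction of $F$ and, whenever a maximum is formed, add the hyperplanes on which two distinct affine-linear pieces of the arguments agree. Hence the gradient $\nabla F$, defined at the points near which $F$ is affine-linear, is a PC function.

\begin{Definition}
The \emph{critical flag length} $\cfl(f)$ of a PC function $f$ is the largest length of a critical flag for~$f$, with the convention $\cfl(0)\coloneqq0$.
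\end{Definition}

Initial segments of critical flags are critical. For $k\ge0$, the inequality $k\ge\cfl(f)$ therefore says that $f$ has no critical flag of length $k+1$. Also, since arguments may be repeated, maxima with $k+1$ arguments include those with fewer.

\begin{Theorem}[Koutschan, Ponomarchuk, and Schicho]\label{thm:main}
Let $F\colon\R^n\to\R$ be a CPWL function and $k\ge0$ an integer. Then $F$ is a linear combination of maxima of $k+1$ affine-linear functions if and only if $k\ge\cfl(\nabla F)$.
\end{Theorem}
\begin{proof}
$(\Rightarrow)$ By linearity, it suffices to treat $F=\max(g_0,\dots,g_k)$. The vectors on which the linear parts of $g_0,\dots,g_k$ all agree form a space $V$ of codimension at most~$k$. A translation in $V$ changes $F$ by an additive constant, so it leaves $\nabla F$ invariant. Now apply Lemma~\ref{lem:invariant} with $d=k+1$.

$(\Leftarrow)$ Let $F$ be affine-linear on each cell of~$\Ns$, and choose a vector $u$ that is parallel to no hyperplane in~$\Ns$. Write each $H\in\Ns$ as the zero set of an affine-linear function $a_H$, scaled so that
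\[
  a_H(x-tu)=a_H(x)-t,
\]
and orient it by $H^+\coloneqq\{a_H>0\}$. For every~$x$, the ray $x-tu$, $t\ge0$, meets each $H$ at most once and eventually stays in the cell $C_0\coloneqq\bigcap_{H\in\Ns}H^-$. Let $\ell$ be the affine-linear function that agrees with $F$ on~$C_0$.

The derivative $\varphi\coloneqq\partial_u(F-\ell)$ is constant on each cell. It differs from $\langle\nabla F,u\rangle$ by a constant, so it has no critical flag of length $k+1$. Lemma~\ref{lem:expansion} gives
\[
  \varphi=\sum_{S\subseteq\Ns,\ |S|\le k}c_S\,\chi_S,
\]
and evaluation on $C_0$ shows that $c_\emptyset=0$. Along the ray $x-tu$, the function $F-\ell$ is continuous, piecewise-linear, and eventually zero. By the fundamental theorem of calculus,
\[
  F(x)-\ell(x)=\int_0^\infty\varphi(x-tu)\,dt
  =\sum_{1\le|S|\le k}c_S\int_0^\infty\prod_{H\in S}\mathbf 1[t<a_H(x)]\,dt .
\]
By~\eqref{eq:integral}, this is the required representation:
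\begin{equation}\label{eq:decomposition}
  F=\ell+\sum_{1\le|S|\le k}c_S\Bigl(\max\bigl(\{0\}\cup\{-a_H\mid H\in S\}\bigr)-\max\{-a_H\mid H\in S\}\Bigr).
\end{equation}
Every maximum in it has at most $k+1$ arguments, and $\ell$ is a maximum with one argument.
\end{proof}

The construction in the proof of Lemma~\ref{lem:expansion} can be carried out without knowing~$d$; see Algorithm Expand. Apply it to~$\varphi$, and let $m$ be the largest size of a set $S$ with $c_S\ne0$ in the output, or $m=0$ if there is none. The proof of the lemma shows that $m\le\cfl(\nabla F)$. Formula~\eqref{eq:decomposition} and the implication $(\Rightarrow)$ show that $m\ge\cfl(\nabla F)$. So a single run yields both the critical flag length and a decomposition of minimal arity.

\renewcommand{\thealgorithm}{}
\begin{algorithm}
\caption{Expand}
\begin{algorithmic}[1]
\Require Arrangement $\Ns$, real-valued function $f$ that is constant on each cell
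\Ensure Expansion $f=\sum_S c_S\chi_S$
\If{$f$ is a constant $c$}
  \State \Return $c\,\chi_\emptyset$;
\EndIf
\State pick $H\in\Ns$ and form $\Ns'$ and $\Ns''$ as in the proof of Lemma~\ref{lem:expansion};
\State $\sum_T b_T\,\chi_T|_H\coloneqq\mathrm{Expand}(\Ns'',\Delta_f(H))$;
\State $g\coloneqq\sum_T b_T\,\chi_{T\cup\{H\}}$;
\State \Return $g+\mathrm{Expand}(\Ns',f-g)$.
\end{algorithmic}
\end{algorithm}

\begin{Example}
Let $F(x,y)\coloneqq\max(0,x,y)$, with the same lines and the same direction $u$ as in Example~\ref{ex:hexagon}. Number the lines so that $a_1=x$, $a_2=-y$, and $a_3=(x-y)/2$. Then $\ell=y$, and $\varphi$ takes the values $0$, $1$, $2$ where $F$ equals $y$, $0$, $x$, respectively.

The jump of $\varphi$ across the third line is $2\chi_{\{1\}}$. Subtracting $2\chi_{\{1,3\}}$ leaves the indicator function of the quadrant $x,y<0$, whose jump across the second line is $1-\chi_{\{1\}}$. Subtracting $\chi_{\{2\}}-\chi_{\{1,2\}}$ leaves zero. Thus $\varphi=2\chi_{\{1,3\}}+\chi_{\{2\}}-\chi_{\{1,2\}}$. Here $m=2$, so three arguments are necessary, in contrast to Example~\ref{ex:hexagon}.
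\end{Example}

Since the proof of Theorem~\ref{thm:main} uses no earlier representation theorem, it also reproves the upper bound of~\cite{WS} and the lower bound of~\cite{HBDS,KMPS}.

\begin{Corollary}\label{cor:ws}
Let $n\ge1$. Maxima of $n+1$ affine-linear functions span the space of CPWL functions on~$\R^n$, whereas $\max(0,x_1,\dots,x_n)$ is not in the span of the maxima of $n$ affine-linear functions.
\end{Corollary}
\begin{proof}
The first claim holds because $\R^n$ has no flag of length $n+1$. For the second, the derivative of $\max(0,x_1,\dots,x_n)$ with respect to $x_1$ is $\mathbf 1[x_1>\max(0,x_2,\dots,x_n)]$. Let $H_i\coloneqq\{x_1=\dots=x_i=0\}$. The iterated jump of this derivative along $(H_1,\dots,H_i)$ is $\pm\prod_{j>i}\mathbf 1[x_j<0]$. For $i=n$ it is $\pm1$, so the gradient has a critical flag of length~$n$.
\end{proof}

The question with which~\cite{KPS} ends, whether some CPWL function needs more than two hidden ReLU layers, has since been answered in the negative~\cite{BHRSY,Z}. The first part of Corollary~\ref{cor:ws} is the step by which those papers pass from the $\max$ function to all CPWL functions.

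\end{document}
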